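\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Gibbs Law for a Small System with Gaussian
Random Matrix Coupling to a Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lebowitz and Pastur proved that an $n$-level system, coupled to an $N$-level
reservoir through a GUE matrix, has the Gibbs state of its own Hamiltonian as
its limiting equilibrium state, whatever the fixed strength of the coupling.
In their theorem the density of states of the reservoir tends, as
$N\to\infty$, to the $J$-th convolution power of a density $q\in L^a$, $a>1$,
which decays superexponentially at $-\infty$. One then lets $J\to\infty$ at a
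fixed positive temperature. We give a short self-contained proof under the
same hypotheses. The contour deformation and the matrix saddle point analysis
are replaced by one elementary inequality on the real axis, which reduces the
coupled system to the uncoupled one.
\end{abstract}

\section{Introduction}

Let a system $S$ with Hamiltonian $H_S$ share a total energy $E$ with a
reservoir $R$ whose density of states is $\nu$. If their interaction is
ignored, the state of $S$ is proportional to $\nu(E-H_S)$. For a large
reservoir $\nu(E+x)/\nu(E)\simeq e^{\beta x}$, and one arrives at the Gibbs
state
\begin{equation}
e^{-\beta H_S}/\Tr_S\,e^{-\beta H_S}.  \label{gibbs}
\end{equation}
This textbook argument does not apply when the interaction is comparable to
$H_S$, as it often is for a small system. The state of $S$ then depends in
general on the interaction.

Lebowitz and Pastur found a random matrix model in which (\ref{gibbs})
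nevertheless holds at every coupling strength. Its reservoir consists of $J$
parts, so that $\nu=\nu_J=q^{*J}$, and $J\to\infty$. They treated a two-level
system with Gaussian $q$ in \cite{LP04}; see also their work with Lytova
\cite{LLP}. The theorem for an arbitrary finite-level system and general $q$
is in \cite{LP15}, which contains the only earlier proof known to us.

The state of $S$ in this model is proportional to a matrix density of states
$\gamma_J(E)$, given by the imaginary part of the solution of a nonlinear
matrix equation. The difficulty is that $\gamma_J(E)$ is exponentially small
in $J$, while the solution itself is not. In \cite{LP15} it is extracted by
moving the contour of a matrix Fourier integral to a saddle point. One piece
of the contour requires series expansions for the real and imaginary parts of
a non-hermitian exponential, and the inversion of an operator on the space of
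matrices. The other requires a saddle point analysis with the unknown solution
in the exponent.

We replace these steps by the inequality
\begin{equation}
\|\gamma_J(E)-\nu_J(X)\|\le Tc_J\|\Sigma_S\|^2\,\|\gamma_J(E)\|
+\int_T^\infty|\varphi(t)|^Jdt,\qquad T>0.  \label{key}
\end{equation}
Here $\Sigma_S$ is the coupling matrix, $\varphi$ is the Fourier transform of
$q$, $c_J\to0$, and $X=E-H_S+O(c_J)$ is hermitian. The first term on the right
is a small \emph{relative} error. The second is smaller than any prescribed
exponential in $J$ once $T$ is a large constant, by the Riemann--Lebesgue
lemma. What is left is the textbook argument above.

The Fourier form of the matrix equation and the resulting bound on its
solution are ideas of \cite{LP15}, and we rederive them. Estimating a
difference of matrix functions by the Fourier transform and Duhamel's formula
is a standard device, see e.g.\ \cite{AP}. Our observation is that with a
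fixed cutoff $T$ it is already accurate enough for this problem.

Sections 2 and 3 give the model and the results. The limit $N\to\infty$ is
taken in Section 4, and the Gibbs law is proved in Section 5. The Appendix
settles a point that is passed over in \cite{LP15}: the bound just mentioned
gives boundary values at almost every energy, and we show that $\gamma_J(E)$
exists at every energy. This is needed only for shells of zero width.

\section{Model}

Fix hermitian $n\times n$ matrices $H_S$ and $\Sigma_S$. For each $N$ let
$H_R$ be a hermitian $N\times N$ matrix, and suppose that its normalized
eigenvalue counting measure $\nu^{(N)}$ converges weakly to a probability
measure with a density $\nu$. Let $W$ be an $N\times N$ GUE matrix, i.e., a
random hermitian matrix with density proportional to $\exp\{-\Tr\,W^2/2\}$.
The Hamiltonian of the composite system is
\begin{equation}
H_{S\cup R}=H_S\otimes\one+\one\otimes H_R+V,\qquad
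V=N^{-1/2}\,\Sigma_S\otimes W.  \label{ham}
\end{equation}
We take $H_R$ non-random. By conditioning, the results extend to random $H_R$
which are independent of the matrices $W$ and for which $\nu^{(N)}\to\nu$
almost surely.

Write $\tr_R=N^{-1}\Tr_R$ for the normalized partial trace. It is an average
of diagonal blocks, so it does not increase the operator norm $\|\cdot\|$. If
$\chi_\Delta$ is the indicator of an energy interval $\Delta$, the reduced
microcanonical density matrix is
\begin{equation}
\rho_S^{(N)}(\Delta)=\frac{e_S^{(N)}(\Delta)}{\Tr_S\,e_S^{(N)}(\Delta)},\qquad
e_S^{(N)}(\Delta)=\tr_R\,\chi_\Delta(H_{S\cup R}).  \label{rhoN}
\end{equation}
For a square matrix $A$ we put $\Re A=(A+A^*)/2$ and $\Im A=(A-A^*)/2i$.

\section{Results}

We keep the numbering of \cite{LP15}. The first two results hold for any
probability density $\nu$.

\medskip
\textbf{I.} \textit{There is a non-random measure $e_S$ without atoms, with
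values in non-negative $n\times n$ matrices and $e_S(\mathbb R)=\one$, such
that with probability $1$ we have $e_S^{(N)}(\Delta)\to e_S(\Delta)$ for all
intervals $\Delta$. In particular, if $e_S(\Delta)\neq0$, then with
probability $1$}
\begin{equation}
\lim_{N\to\infty}\rho_S^{(N)}(\Delta)=\rho_S(\Delta)
:=e_S(\Delta)/\Tr_S\,e_S(\Delta).  \label{rho}
\end{equation}

\textbf{II.} \textit{The Stieltjes transform
$f_S(z)=\int(x-z)^{-1}e_S(dx)$ satisfies
\begin{equation}
f_S(z)=\int\big(x+H_S-z-\Sigma_Sf_S(z)\Sigma_S\big)^{-1}\nu(x)\,dx.
\label{eq}
\end{equation}
It is the only solution which is analytic for $\Im z\ne0$ and has
$\Im f_S(z)/\Im z>0$.}

\medskip
Now let $\nu=\nu_J=q^{*J}$, where the probability density $q$ satisfies
\begin{gather}
\psi(\beta):=\int e^{-\beta x}q(x)\,dx<\infty\quad\text{for all }\beta>0,
\label{c1}\\
\int q^a(x)\,dx<\infty\quad\text{for some }a\in(1,2].  \label{c2}
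\end{gather}
Condition (\ref{c1}) follows from superexponential decay of $q$ at $-\infty$.

For $\beta$ in the interior of the set $\{\psi<\infty\}$, let $\varepsilon$
and $\sigma^2$ be the mean and the variance of the density
\begin{equation}
Q(x)=e^{-\beta x}q(x)/\psi(\beta).  \label{Q}
\end{equation}
We call the values $\varepsilon$ so obtained \emph{admissible}. Since
$d\varepsilon/d\beta=-\sigma^2<0$, each of them determines its $\beta$. The
positive temperatures, $\beta>0$, correspond exactly to
\begin{equation}
\inf\mathrm{supp}\,q<\varepsilon<\overline\varepsilon:=\int xq(x)\,dx,
\label{range}
\end{equation}
where either endpoint may be infinite. Put
\begin{equation}
s(\varepsilon)=\beta\varepsilon+\log\psi(\beta),\qquad
\mu_J(\varepsilon)=(2\pi J\sigma^2)^{-1/2}e^{Js(\varepsilon)},  \label{mu}
\end{equation}
so that $s'(\varepsilon)=\beta$ and $s''(\varepsilon)=-\sigma^{-2}$. We shall
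see that $\nu_J(J\varepsilon)/\mu_J(\varepsilon)\to1$. Thus $s(\varepsilon)$
is the entropy per part, $\lim J^{-1}\log\nu_J(J\varepsilon)$. The main
theorem is the following.

\medskip
\textbf{III.} \textit{Let $\nu=q^{*J}$, where $q$ satisfies (\ref{c1}) and
(\ref{c2}), and let $H_S$, $\Sigma_S$ be any fixed hermitian matrices.}

(i) \textit{For $J\ge J_0:=a/(a-1)$ the measure $e_S$ has a bounded continuous
density $\gamma_J$. Hence at every $E$ with $\gamma_J(E)\ne0$ there exists}
\begin{equation}
\widehat\rho_J(E):=\lim_{\Delta\to\{E\}}\rho_S(\Delta)
=\gamma_J(E)/\Tr_S\,\gamma_J(E).  \label{thin}
\end{equation}

(ii) \textit{For every admissible $\varepsilon$, in particular throughout
(\ref{range}), we have with $\beta=s'(\varepsilon)$
\begin{equation}
\lim_{J\to\infty}\gamma_J(J\varepsilon)/\mu_J(\varepsilon)=e^{-\beta H_S}.
\label{main}
\end{equation}
Consequently $\widehat\rho_J(J\varepsilon)$ is defined for all large $J$ and
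converges to the Gibbs state (\ref{gibbs}).}

\medskip
\textbf{Remark.} We have corrected two misprints in the arXiv version of
\cite{LP15}. The positive temperature range appears there as
$\varepsilon>\overline\varepsilon$, and $\mu_J$ as
$(2\pi Js'')^{-1/2}e^{-Js}$. The forms (\ref{range}) and (\ref{mu}) are forced
by the requirements, also made there, that $\beta=s'(\varepsilon)>0$ and
$\nu_J(J\varepsilon)/\mu_J(\varepsilon)\to1$.

\section{Selfaveraging and the Limiting Equation}

We prove Results I and II. The tools, Gaussian integration by parts and the
Poincar\'e inequality, are the usual ones \cite{HT,LLP,LP15,PS}. We shorten the
argument by comparing the resolvent directly with the solution of (\ref{eq}).
It suffices to consider $\Im z>0$; the other half-plane follows by taking
adjoints.

If $\Im A\ge\eta\ge0$, then differentiation of $\|e^{itA}v\|^2$ gives
\begin{equation}
\|e^{itA}\|\le e^{-\eta t},\qquad t\ge0.  \label{contr}
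\end{equation}
For $\eta>0$ and real $x$ it follows that
$(x-A)^{-1}=i\int_0^\infty e^{it(A-x)}dt$, and we have
\begin{equation}
\|(x-A)^{-1}\|\le\eta^{-1},\qquad
\Im(x-A)^{-1}=(x-A)^{-1}(\Im A)(x-A^*)^{-1}.  \label{res}
\end{equation}
With $\widehat\nu(t)=\int e^{-itx}\nu(x)dx$, define
\begin{equation}
m(A)=\int(x-A)^{-1}\nu(x)\,dx=i\int_0^\infty e^{itA}\,\widehat\nu(t)\,dt.
\label{m}
\end{equation}
Equation (\ref{eq}) for $F=f_S(z)$ then reads
\begin{equation}
F=m(A),\qquad A=z-H_S+\Sigma_SF\Sigma_S,\qquad \Im F\ge0.  \label{fix}
\end{equation}

Fix $z$ with $\eta=\Im z>\|\Sigma_S\|$. By (\ref{res}) and the resolvent
identity, $F\mapsto m(A)$ maps the closed set $\{\Im F\ge0\}$ into itself with
Lipschitz constant $\kappa=\|\Sigma_S\|^2/\eta^2<1$. So (\ref{fix}) has exactly
one solution $F$. With the corresponding $A$, put
\[
G=(H_{S\cup R}-z)^{-1},\qquad g=\tr_RG,\qquad
M=(\one\otimes H_R-A\otimes\one)^{-1}.
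\]
Then $\|G\|,\|M\|\le\eta^{-1}$, and
$\tr_RM=\int(x-A)^{-1}\nu^{(N)}(dx)\to F$.

Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. For any matrix $B$ the entries
of $\tr_RB$ are bounded by $N^{-1/2}\|B\|_2$. Hence, by the resolvent identity,
the entries of $g$ are Lipschitz functions of $W$ in this norm, with constant
$\|\Sigma_S\|_2/(N\eta^2)$. The matrix $W$ is a standard Gaussian vector for
the same norm. By the Poincar\'e inequality, a real $L$-Lipschitz function of
such a vector has variance at most $L^2$. Thus
\begin{equation}
\Ex\|g-\Ex g\|^2=O(N^{-2}).  \label{var}
\end{equation}

The $n\times n$ blocks of $G$ satisfy
$\partial G_{kl}/\partial W_{kj}=-N^{-1/2}G_{kk}\Sigma_SG_{jl}$. The formula
$\Ex\{W_{jk}\Phi\}=\Ex\{\partial\Phi/\partial W_{kj}\}$ therefore gives
$\Ex\{VG\}=-\Ex\{(\Sigma_Sg\Sigma_S\otimes\one)G\}$. Inserting this in the
identity $G-M=-M(V+\Sigma_SF\Sigma_S\otimes\one)G$, we get
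\[
\Ex G-M=\Ex\big\{M\big(\Sigma_S(g-F)\Sigma_S\otimes\one\big)G\big\}.
\]
Hence $\|\Ex g-\tr_RM\|\le\kappa\,\Ex\|g-F\|$, and so
\[
(1-\kappa)\,\Ex\|g-F\|\le\Ex\|g-\Ex g\|+\|\tr_RM-F\|\to0.
\]
Thus $\Ex g\to F$. Since (\ref{var}) is summable in $N$, also $g\to F$ with
probability $1$.

With probability $1$ this holds at once for all $z$ in a countable dense subset
of $\{\Im z>\|\Sigma_S\|\}$. As $g$ is the Stieltjes transform of $e_S^{(N)}$,
all vague limit points of these measures have the same non-random Stieltjes
transform. By Helly's theorem $e_S^{(N)}$ converges vaguely to a non-random
measure $e_S$. Its transform $f_S$ solves (\ref{fix}) on the countable set, and
by analyticity for all $\Im z>0$. Any other analytic solution coincides with
$f_S$ for $\Im z>\|\Sigma_S\|$, hence everywhere.

The equation and (\ref{res}) show that $\Im f_S>0$ and that
$-iyf_S(iy)\to\one$ as $y\to\infty$. So $e_S(\mathbb R)=\one$ and the
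convergence is weak. Finally, by (\ref{contr}), (\ref{m}) and the
Riemann--Lebesgue lemma,
\[
\|e_S(\{E\})\|\le\eta\|f_S(E+i\eta)\|
\le\eta\int_0^\infty e^{-\eta t}|\widehat\nu(t)|\,dt\to0,\qquad\eta\to0^+.
\]
Thus $e_S$ has no atoms, and the convergence holds on every interval. This
proves I and II.

\section{Gibbs Distribution}

We prove Result III. Now $\widehat\nu=\varphi^J$, where
$\varphi(t)=\int e^{-itx}q(x)dx$.

\medskip
\textit{Passage to real energies.} By (\ref{c2}) and the Hausdorff--Young
inequality, $\varphi\in L^{J_0}$. Also $|\varphi(t)|<1$ for $t\ne0$, as for any
probability density. Hence
\[
c_J:=\int_0^\infty|\varphi(t)|^Jdt
\]
is finite for $J\ge J_0$, and $c_J\to0$ by dominated convergence. For
$J\ge J_0$ the density $\nu_J$ is continuous. By (\ref{contr}), the last
integral in (\ref{m}) extends $m$ continuously to all $A$ with $\Im A\ge0$, and
$\|m(A)\|\le c_J$. For hermitian $X$, Fourier inversion gives
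\begin{equation}
\Im m(X)=\frac12\int_{-\infty}^\infty e^{itX}\varphi^J(t)\,dt=\pi\nu_J(X).
\label{inv}
\end{equation}

In particular $\|f_S\|\le c_J$, so $e_S$ has a bounded density $\gamma_J$,
equal to $\pi^{-1}\Im f_S(E+i0)$ for almost every $E$. By continuity of $m$,
each limit point $F$ of $f_S(z)$ as $z\to E\in\mathbb R$ solves (\ref{fix})
with $z=E$. We show in the Appendix that these limit points all have the same
imaginary part. Thus $\Im f_S$ extends continuously to the real axis, and
$\gamma_J(E)=\pi^{-1}\Im F$ for every $E$. This gives (i).

\medskip
\textit{Removal of the interaction.} For such a limit point $F$, write the
matrix $A$ of (\ref{fix}) as $X+iY$, where
\begin{equation}
X=E-H_S+\Sigma_S(\Re F)\Sigma_S,\qquad Y=\pi\Sigma_S\gamma_J(E)\Sigma_S.
\label{XY}
\end{equation}
Duhamel's formula $e^{itA}-e^{itX}=-\int_0^te^{i(t-u)X}Ye^{iuA}du$ and
(\ref{contr}) give
\[
\|e^{itA}-e^{itX}\|\le\min\{t\|Y\|,2\}.
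\]
Use the first bound in (\ref{m}) for $t\le T$ and the second for $t>T$. In view
of (\ref{inv}),
\[
\pi\|\gamma_J(E)-\nu_J(X)\|\le\|m(A)-m(X)\|
\le Tc_J\|Y\|+2\int_T^\infty|\varphi(t)|^Jdt.
\]
Since $\|Y\|\le\pi\|\Sigma_S\|^2\|\gamma_J(E)\|$, this proves (\ref{key}).

\medskip
\textit{The reservoir alone.} We need the following scalar fact: uniformly in
$x\in\mathbb R$,
\begin{equation}
\nu_J(J\varepsilon+x)=\mu_J(\varepsilon)\,e^{\beta x}
\big(e^{-x^2/(2J\sigma^2)}+o(1)\big),\qquad J\to\infty.  \label{llt}
\end{equation}
This is the classical local limit theorem \cite[Section XV.5]{Fe} for the
density $Q$, used in the manner of Khinchin \cite{Kh}. We recall the proof. For
small $\theta>0$ and $b=1+\theta(a-1)$, H\"older's inequality gives
\[
\int(e^{-\beta x}q)^b\,dx\le\Big(\int q^a\,dx\Big)^\theta
\psi\Big(\frac{b\beta}{1-\theta}\Big)^{1-\theta}<\infty.
\]
By Hausdorff--Young, $\varphi_\beta(t)=\int e^{-it(x-\varepsilon)}Q(x)dx$ then
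lies in some $L^p$, $p<\infty$. Since
$\nu_J(y)=\psi^J(\beta)e^{\beta y}Q^{*J}(y)$, Fourier inversion yields, for
large $J$,
\[
\nu_J(J\varepsilon+x)=\frac{e^{Js(\varepsilon)+\beta x}}{2\pi\sqrt J}
\int e^{iux/\sqrt J}\varphi_\beta^J(u/\sqrt J)\,du.
\]
We have $\varphi_\beta(t)=1-\sigma^2t^2/2+o(t^2)$ as $t\to0$. Hence
$\varphi_\beta^J(u/\sqrt J)\to e^{-\sigma^2u^2/2}$, and for a small $t_0>0$
these functions are dominated by $e^{-\sigma^2u^2/4}$ on $|u|\le t_0\sqrt J$.
Outside this interval their $L^1$ norm is at most
$\sqrt J\,r^{J-p}\int|\varphi_\beta|^p$, where
$r=\sup_{|t|\ge t_0}|\varphi_\beta(t)|<1$. So the convergence holds in $L^1$,
and (\ref{llt}) follows.

\medskip
\textit{Conclusion.} Take $E=J\varepsilon$. Since $\|F\|\le c_J\to0$, we have
$X-J\varepsilon\to-H_S$ in (\ref{XY}). Applying (\ref{llt}) to the eigenvalues
of $X$, we get
\[
\nu_J(X)/\mu_J(\varepsilon)\to e^{-\beta H_S}.
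\]
By the Riemann--Lebesgue lemma there is a $T$, independent of $J$, such that
$|\varphi(t)|\le e^{s(\varepsilon)-1}$ for $t\ge T$. Then
\[
\int_T^\infty|\varphi(t)|^Jdt\le c_{J_0}\,e^{(J-J_0)(s(\varepsilon)-1)}
=o(\mu_J(\varepsilon)).
\]
Divide (\ref{key}) by $\mu_J(\varepsilon)$. For
$\Gamma_J=\gamma_J(J\varepsilon)/\mu_J(\varepsilon)$ we obtain
\[
\|\Gamma_J-e^{-\beta H_S}\|\le o(1)\,\|\Gamma_J\|+o(1).
\]
So $\Gamma_J$ is bounded and tends to $e^{-\beta H_S}$. This proves (ii).

\medskip
\textbf{Remark.} For fixed $L$, the last step applies equally if we divide by
$\nu_J(E)$ with $|E-J\varepsilon|\le L\sqrt J$. It gives, uniformly in this
window,
\begin{equation}
\gamma_J(E)=\nu_J(E)\big(e^{-\beta H_S}+o(1)\big).  \label{unif}
\end{equation}
Integration yields the Gibbs law for all shells of positive width in the
window. For this it is enough to have (\ref{unif}) almost everywhere, so the
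Appendix is not used.

The canonical version noted in \cite{LP15} also follows: for $\beta>0$,
\begin{equation}
\psi^{-J}(\beta)\int e^{-\beta E}e_S(dE)\to e^{-\beta H_S},\qquad J\to\infty.
\label{can}
\end{equation}
Indeed, $\psi^{-J}(\beta)e^{-\beta E}\nu_J(E)=Q^{*J}(E)$ has mass $1-O(L^{-2})$
in the window, by Chebyshev's inequality. Since $\|W\|/\sqrt N\to2$ almost
surely \cite{PS}, Weyl's eigenvalue inequality gives
$\Tr_S\,e_S(\Delta)\le n\int_{\Delta+[-C,C]}\nu_J$ for all intervals $\Delta$,
with $C=\|H_S\|+3\|\Sigma_S\|$. Summing over unit intervals, we see that the
complement of the window contributes $O(L^{-2})$ to (\ref{can}). Now let
$J\to\infty$ and then $L\to\infty$. The integral in (\ref{can}) is the almost
sure limit of $\tr_R\,e^{-\beta H_{S\cup R}}$ provided that, for instance,
$\int e^{-\beta'x}\nu^{(N)}(dx)$ is bounded in $N$ for some $\beta'>\beta$.

\section*{Appendix}

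Fix $J\ge J_0$ and $E\in\mathbb R$. We show that all limit points of $f_S(z)$
as $z\to E$, $\Im z>0$, have the same imaginary part. For $n=1$ this is due to
Biane \cite{Bi}; see \cite{Be} for operator-valued extensions of his methods.
The use of connected sets of limit points is familiar in free probability
\cite{BBG}, and the block matrix in (iii) is a device from free analysis
\cite{HKM}.

The space $\mathbb C^n$ is an orthogonal sum of minimal common invariant
subspaces of $H_S$ and $\Sigma_S$, and (\ref{ham}) and $f_S$ split accordingly.
So we may assume that the only such subspaces are $0$ and $\mathbb C^n$. By a
\emph{solution} we mean a solution of (\ref{fix}) with $z=E$. The last integral
in (\ref{m}) defines $m(A)$ for matrices of any size with $\Im A\ge0$. It
respects direct sums and similarities, and eigenvectors of $A$ are eigenvectors
of $m(A)$.

\medskip
(i) \textit{If $\Im A\ge0$, then $\ker\Im m(A)$ is spanned by eigenvectors of
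$A$ and is contained in $\ker\Im A$.}

If $Av=\lambda v$ with $\lambda$ real, then $\langle v,(\Im A)v\rangle=0$, so
$(\Im A)v=0$ and $A^*v=\lambda v$. Hence $A$ is an orthogonal sum
$A'\oplus A''$, where $A'$ is hermitian and the spectrum of $A''$ lies in the
open upper half-plane. Since $\Im m(A')=\pi\nu_J(A')$, it suffices to show that
$\Im m(A'')>0$. Both formulas in (\ref{m}) hold for $A''$, because $e^{itA''}$
decays exponentially. For $v\ne0$, the rational function
$h(x)=\langle v,(x-A'')^{-1}v\rangle$ has $\Im h\ge0$ on $\mathbb R$, by the
identity in (\ref{res}). It has at least one pole, and all its poles lie in the
upper half-plane, so it is not real on all of $\mathbb R$. Thus $\Im h>0$
outside a finite set, and $\int\Im h(x)\,\nu_J(x)dx>0$.

\medskip
(ii) \textit{Every solution has $\Im F=0$ or $\Im F>0$.}

By (i), $K=\ker\Im F$ is invariant under $A$ and $F=m(A)$, and
$\Im A=\Sigma_S(\Im F)\Sigma_S$ vanishes on $K$. The latter implies
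$\Sigma_SK\subset K$. Then $K$ is also invariant under
$H_S=E-A+\Sigma_SF\Sigma_S$, so it is $0$ or $\mathbb C^n$.

\medskip
(iii) \textit{At most one solution has $\Im F>0$.}

Suppose that $F_1\ne F_2$ are two such solutions. For $c\ge0$ put
\[
P=\begin{pmatrix}\one&c\one\\0&\one\end{pmatrix},\qquad
\widetilde F=P(F_1\oplus F_2)P^{-1}
=\begin{pmatrix}F_1&c(F_2-F_1)\\0&F_2\end{pmatrix}.
\]
The least eigenvalue of $\Im\widetilde F$ is positive for $c=0$ and negative
for large $c$. Choose $c$ so that it is zero. Since $P$ commutes with
$H_S\oplus H_S$ and $\Sigma_S\oplus\Sigma_S$, the matrix $\widetilde F$ solves
(\ref{fix}) for this doubled pair. By (i), $\ker\Im\widetilde F$ contains an
eigenvector of $\widetilde F$, whose eigenvalue must be real. But $F_1$ and
$F_2$ have no real eigenvalues, a contradiction.

\medskip
The set of limit points of $f_S$ at $E$ is the intersection of the nested
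compact connected sets $\overline{f_S(\{|z-E|<\delta,\ \Im z>0\})}$,
$\delta>0$, and so is connected. It consists of solutions. By (ii) and (iii),
the continuous function $F\mapsto\Im F$ takes at most two values on it, and
therefore only one.

\end{document}
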